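# A short proof of the facet theorem for partition inequalities in multicommodity network design

Claude

*Autonomous unpublished manuscript*

**Summary.** Stoer and Dahl showed that a partition inequality which defines a facet of the connectivity polytope yields a facet of the capacitated network design polytope when it is placed on a maximal valid band of capacity levels. We give a short, self-contained proof under their standing assumptions: the supply and demand graphs are connected, the largest capacity of each edge can carry all the traffic, and the polytope is full-dimensional. The inequality is written as a sum of facet-defining inequalities, and maximality is seen to prevent any cancellation in this sum. The same argument gives an exact facet criterion for 0/1 facets lifted to bands in the model with single edge failures. Two small examples show that the sufficient conditions originally stated for that model need amendment.

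*Mathematics Subject Classification (2020):* 90C57, 90C35, 90B10

## 1. Introduction

A network that carries traffic between its terminals must, in the first place, connect them. Inequalities known for connectivity problems are therefore a natural source of cutting planes for capacitated network design. One would like to know when they keep their strength in the capacitated setting.

Stoer and Dahl [8] examined this question for the MULTISUN problem, in which every edge receives a capacity from a finite list and all demands have to be routed at the same time. Their central facet result [8, Theorem 24] concerns partition inequalities. In its proof they take an unknown facet containing the face in question and determine four groups of coefficients: those inside the parts, below the band, above the band, and on the band. The first three groups are handled by constructing sequences of points in the face, and the last by a nonsingular matrix of spanning trees. The construction needs the parts to be connected, which is supplied by a facet characterization of Grötschel and Monma [4].

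Our aim is a simpler proof of the same theorem. We write the inequality as a sum of facet-defining inequalities and look at the lowest negative coefficient in any summand. If there is one, the band can be raised. If there is none, all summands are supported on the band, and there the assertion is just the hypothesis on the connectivity polytope. This single argument replaces the four coefficient computations, and no points of the face have to be constructed. The characterization in [4] is not needed, and no result of [8] is assumed.

Some ingredients come from [8] and are proved again here. These are the validity argument and the routing over two trees in Lemma 13, and the fact that only ordering constraints give facets with a negative coefficient. That fact is Proposition 10(i) of [8], where it is not used for the facet theorems. It has a classical counterpart for monotone 0/1-polytopes, see Hammer, Johnson and Peled [5]. For models in which capacity is bought in integer multiples of modules, related theorems lift facets from a shrunken graph; see Raack et al. [6], Agarwal [1] and the survey of Atamtürk and Günlük [2]. A cutting plane algorithm for MULTISUN is described in [3].

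Section 2 sets up the model. The cancellation argument is in Sect. 3, and the partition theorem is deduced in Sect. 4. Section 5, which is not needed for that proof, deals with edge failures and with Theorems 28 and 31 of [8]. Section 6 concludes.

We write $\delta_G(W)$ for the set of edges of a graph $G$ with exactly one end in $W$, and $G[W]$ for the subgraph induced by $W$. For a vector $x$ we put $x(S)=\sum_{i\in S}x_i$. An affine function $f$ is called *valid* or *facet-defining* for a polytope if the inequality $f\ge 0$ is. From polyhedral theory we use two textbook facts about full-dimensional polytopes, see [7, Chaps. 7 and 8].

(1) Every nonzero valid function is a sum of facet-defining functions.

(2) If a facet-defining function is a sum of valid functions, then each summand is a nonnegative multiple of it.

The first is a form of Farkas' lemma. The second holds because each summand vanishes on the facet, which spans a hyperplane.

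## 2. Mathematical model

The model and the assumptions of this section are those in force in Sect. 5 of [8].

### 2.1. Designs

The *supply graph* $G=(V,E)$ is connected. The *demand graph* $H=(V,D)$ has a demand $d_{uv}>0$ on each edge. The ends of the demand edges are the *terminals*, and $D$ forms a connected graph on them. Each $e\in E$ has a list of capacities
$$0=M_e^0<M_e^1<\dots<M_e^{T_e},\qquad M_e^{T_e}\ge d(D).$$
Let $I=\{(e,t)\mid e\in E,\ 1\le t\le T_e\}$. A *design* is a vector $x\in\{0,1\}^I$ satisfying the *ordering constraints*
$$x_e^0\ge x_e^1\ge\dots\ge x_e^{T_e}\qquad(e\in E),\tag{3}$$
where $x_e^0$ stands for the constant 1. The *level* of $e$ is the largest $t$ with $x_e^t=1$, and $e$ then has capacity $M_e^t$. An edge at level $T_e$ is a *top edge*.

A design is *feasible* if all demands can be routed simultaneously within its capacities, each demand possibly being split over several paths. Raising a level preserves feasibility, and no routing along paths can overload a top edge.

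*Remark 4.* In a feasible design every cut $\delta_G(W)$ has capacity at least $d(\delta_H(W))$. If the top edges contain spanning trees of $G[W]$ and $G[V\setminus W]$, this condition for the one set $W$ is also sufficient. Indeed, divide each demand in $\delta_H(W)$ among the edges of the cut in proportion to their capacities, and do all remaining routing in the two trees.

### 2.2. The associated polytopes

Let $\mathrm{MSUN}_\emptyset\subseteq\mathbb R^I$ be the convex hull of the feasible designs. As in [8], it is assumed to be full-dimensional. Let $\mathrm{CON}\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the edge sets that connect all terminals.

A design whose top edges connect the terminals is feasible. Hence the substitution
$$x_e^t:=y_e\qquad((e,t)\in I)\tag{5}$$
maps CON into $\mathrm{MSUN}_\emptyset$. In the other direction, the edges of positive capacity in a feasible design connect the terminals. So the coordinate projection $y_e:=x_e^1$ maps $\mathrm{MSUN}_\emptyset$ into CON, and CON is full-dimensional too.

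## 3. Lifting connectivity facets to bands

A *band* of a nonempty set $F\subseteq E$ is a set $B=\{(e,t_e)\mid e\in F\}\subseteq I$. Another band $B'=\{(e,t'_e)\mid e\in F\}\neq B$ is *above* $B$ if $t'_e\ge t_e$ for all $e\in F$. For a design $x$, the number $x(B)$ counts the edges that *reach* $B$, that is, have level at least $t_e$. An edge of $F$ that does not reach $B$ has capacity at most
$$\ell_e:=M_e^{t_e-1}.$$

*Remark 6.* If $x(B')\ge\alpha$ is valid for $\mathrm{MSUN}_\emptyset$ and $B'$ is above $B$, then $x(B)\ge\alpha$ does not define a facet. This follows from (2), since $x(B)-\alpha$ is the sum of the valid functions $x(B')-\alpha$ and $x(B)-x(B')$.

For inequalities coming from facets of CON, this is the only obstruction.

**Proposition 7.** *Let $y(F)\ge\alpha$, with $\alpha$ an integer, define a facet of* CON. *Let $B$ be a band of $F$ such that $x(B)\ge\alpha$ is valid for $\mathrm{MSUN}_\emptyset$, while $x(B')\ge\alpha$ is not valid for any band $B'$ above $B$. Then $x(B)\ge\alpha$ defines a facet of $\mathrm{MSUN}_\emptyset$.*

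*Proof.* By (1) we may write
$$x(B)-\alpha=f_1+\dots+f_r\tag{8}$$
with every $f_i$ facet-defining. The substitution (5) turns (8) into a decomposition of $y(F)-\alpha$ into functions valid for CON. By (2),
$$\text{the substitution turns each } f_i \text{ into a nonnegative multiple of } y(F)-\alpha.\tag{9}$$

Suppose that a variable $x_e^{t+1}$ has a negative coefficient in some $f_i$, and choose $e,t,i$ with $t\ge0$ as small as possible. No feasible design with $f_i=0$ has level $t$ on $e$, because raising this level by one would make $f_i$ negative. The facet of $f_i$ therefore lies in the hyperplane $x_e^t=x_e^{t+1}$, and
$$f_i=\mu\,(x_e^t-x_e^{t+1})\quad\text{for some }\mu>0.$$
By (9), $f_i$ is not $\mu(1-x_e^1)$, so $t\ge1$. By the choice of $t$, nothing in (8) cancels the term $\mu x_e^t$, so $(e,t)\in B$.

Replace $(e,t)$ by $(e,t+1)$ to get a band $B'$ above $B$, and consider any feasible design. If $e$ does not have level $t$, then $x(B')=x(B)\ge\alpha$. If it does, then $x(B)-\alpha\ge f_i=\mu>0$, and $x(B')=x(B)-1\ge\alpha$ by integrality. Thus $x(B')\ge\alpha$ is valid, contrary to the hypothesis.

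So no variable has a negative coefficient in any $f_i$. By (8), $f_1$ then involves only the variables indexed by $B$. The substitution (5) merely renames these variables, so (9) says that $f_1$ is a multiple of $x(B)-\alpha$. As $f_1$ is facet-defining, so is $x(B)-\alpha$. □

## 4. Partition inequalities

A partition $\mathscr P=\{V_1,\dots,V_p\}$ of $V$, with $p\ge2$, is *proper* if every part contains a terminal. Let $\hat E$ be the set of all edges joining different parts. Shrinking each part to a node gives a connected multigraph $\hat G$ with edge set $\hat E$. An edge set that connects the terminals contains a spanning tree of $\hat G$, so
$$y(\hat E)\ge p-1\tag{10}$$
is valid for CON.

We identify a node set $W$ of $\hat G$ with the union of its parts. The cut $\delta_G(W)$ is a *bond* of $\hat G$ if $W$ and its complement are nonempty and induce connected subgraphs of $\hat G$.

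**Definition 11** ([8]). *A band $B$ of $\hat E$ is a valid $\mathscr P$-band if*
$$\ell(\delta_G(W))<d(\delta_H(W))\quad\text{for every bond }\delta_G(W)\text{ of }\hat G.\tag{12}$$
*It is maximal if, in addition, no band above it is a valid $\mathscr P$-band.*

**Lemma 13.** *If $B$ is a valid $\mathscr P$-band, then $x(B)\ge p-1$ is valid for $\mathrm{MSUN}_\emptyset$. If all $G[V_i]$ are connected, the converse holds for every band $B$ of $\hat E$.*

*Proof.* Suppose that a feasible design has $x(B)\le p-2$. The edges reaching $B$ then form a disconnected spanning subgraph of $\hat G$. Let $C$ be the node set of one of its components, and let $W$ be the node set of a component of $\hat G-C$. Then $\delta_G(W)$ is a bond none of whose edges reaches $B$. Its capacity lies between $d(\delta_H(W))$ and $\ell(\delta_G(W))$, so (12) fails.

Conversely, let (12) fail for a bond. Choose a spanning tree of each of its two sides in $\hat G$. Give top level to these $p-2$ edges and to all edges inside the parts, and give capacity $\ell_e$ to every other edge $e$. If the parts are connected, this design is feasible by Remark 4. It has $x(B)=p-2$. □

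**Theorem 14** (Stoer and Dahl [8, Theorem 24]). *Under the assumptions of Sect. 2, let $\mathscr P$ be a proper partition and $B$ a valid $\mathscr P$-band. The inequality $x(B)\ge p-1$ defines a facet of $\mathrm{MSUN}_\emptyset$ provided that*

*(i) inequality (10) defines a facet of* CON, *and*

*(ii) $B$ is maximal.*

*Condition (ii) is necessary, whether or not (i) holds.*

*Proof.* The necessity of (ii) follows from Remark 6 and the first part of Lemma 13.

Assume (i) and (ii). Suppose that some $G[V_i]$ is disconnected. Keep in $V_i$ one component containing a terminal, and move all its other nodes into a part adjacent to one of them. Such a part exists because $G$ is connected. The result is a proper partition into $p$ parts whose set $E'$ of crossing edges is strictly contained in $\hat E$. Then $y(\hat E)-(p-1)$ is the sum of the valid functions $y(E')-(p-1)$ and $y(\hat E\setminus E')$, contradicting (i) and (2).

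So the parts are connected. By Lemma 13 and (ii), the inequality $x(B)\ge p-1$ is valid, and it ceases to be valid when $B$ is replaced by any band above it. Proposition 7 finishes the proof. □

## 5. Inequalities for the model with edge failures

Call a design *survivable* if it remains feasible after the deletion of any one edge. Let $\mathrm{MSUN}_E$ be the convex hull of these designs, again assumed full-dimensional. Let 2ECON be the convex hull of the incidence vectors of the edge sets that connect the terminals after the deletion of any one edge.

Raising a level preserves survivability, and the two maps of Subsect. 2.2 take 2ECON into $\mathrm{MSUN}_E$ and back. Nothing else about the model was used in Sect. 3. The same proofs therefore give the following criterion.

**Proposition 15.** *Let $y(F)\ge\alpha$, with $\alpha$ an integer, define a facet of* 2ECON, *and let $B$ be a band of $F$ with $x(B)\ge\alpha$ valid for $\mathrm{MSUN}_E$. This inequality defines a facet of $\mathrm{MSUN}_E$ if and only if $x(B')\ge\alpha$ is not valid for any band $B'$ above $B$.*

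In both examples below $G$ is 3-edge connected. Any one edge may then take any level while the others are top edges, so $\mathrm{MSUN}_E$ is full-dimensional.

### 5.1. Cut inequalities

Let $W$ and $V\setminus W$ both contain terminals. For a band $B$ of $\delta_G(W)$ consider the condition
$$\ell(\delta_G(W)\setminus\{g\})<d(\delta_H(W))\quad\text{for all }g\in\delta_G(W).\tag{16}$$

**Theorem 17.** *Let $G[W]$ and $G[V\setminus W]$ be connected and have no bridges. Then $x(B)\ge2$ is valid for $\mathrm{MSUN}_E$ if and only if (16) holds. If also $y(\delta_G(W))\ge2$ defines a facet of* 2ECON, *then $x(B)\ge2$ defines a facet of $\mathrm{MSUN}_E$ if and only if $B$ satisfies (16) and no band above $B$ does.*

*Proof.* If a survivable design has $x(B)\le1$, choose $g\in\delta_G(W)$ such that no other edge reaches $B$. Deleting $g$ shows that (16) fails.

Conversely, let (16) fail for $g$. Give capacity $\ell_e$ to each $e\in\delta_G(W)\setminus\{g\}$ and top level to all other edges. Remark 4 applies after the deletion of any edge, so this design is survivable, and it has $x(B)=1$.

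The second assertion now follows from Proposition 15. □

Theorem 28 of [8] also assumes the facet property for 2ECON and maximality subject to (16), but it allows bridges. It asks instead that a cut edge $g$ minimizing $\ell_g$, any second cut edge, and the edges outside the cut always form a solution of 2ECON. This is not enough.

*Example 18.* Let $G$ be complete on $\{u,v,a,b\}$, let $W=\{u,v\}$, and let $d_{ua}=5$ be the only demand. The positive capacities are $2,5$ on $ua$ and $ub$; they are $1,5$ on $va$ and $vb$; and only $5$ is available on the edges of $J=\{uv,ab\}$. Let $B'$ be the band of top levels on the cut, and obtain $B$ from it by lowering $t_{ua}$ to 1.

Then $(\ell_{ua},\ell_{ub},\ell_{va},\ell_{vb})=(0,2,1,1)$, so $B$ satisfies (16). The only band above $B$ is $B'$, which violates (16) for $g=va$. The sets
$$J\cup\{ua,ub\},\quad J\cup\{ua,va\},\quad J\cup\{ua,vb\},\quad J\cup\{ub,va\},\quad\{ua,ub,ab\},\quad\{ua,va,uv\}$$
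give six linearly independent points of 2ECON with $y(\delta_G(W))=2$, so the cut defines a facet of 2ECON. The first three sets verify the condition on the unique minimizer $g=ua$.

Yet $x(B')\ge2$ is valid. Consider a design with at most one top edge in the cut. If $ua$ or $ub$ is a top edge, its deletion leaves capacity at most 4 in the cut. Otherwise the deletion of $uv$ leaves capacity at most 4 at $u$. So the design is not survivable, and by Proposition 15, $x(B)\ge2$ does not define a facet.

### 5.2. Lifted two-cover inequalities

Proposition 15 applies to the lifted two-cover inequalities of [8] whenever the underlying inequality defines a facet of 2ECON. Theorem 31 of [8] uses a weaker kind of maximality, tested only on the cuts from which the inequality is derived. That test can miss a valid higher band.

*Example 19.* Let $G$ be complete on $\{0,1,2,3,4\}$, with demands $d_{0i}=3$ for $i=1,\dots,4$. The edges $04,14,34$ have positive capacities $1,12$, and all other edges have only $12$. Put $S=\{01,02,03\}$ and $F=E\setminus S$. The lifted two-cover inequality for the node sets $\{1\},\dots,\{4\}$ and the edges in $S$ is $y(F)\ge3$. Let $B'$ be the band of top levels on $F$, and obtain $B$ from it by lowering $t_{14}$ to 1.

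The inequality $x(B')\ge3$ is valid. Indeed, in a survivable design each node $i\ge1$ meets a top edge of $F$, since otherwise the deletion of $0i$ leaves it capacity at most 2. If $F$ had at most two top edges, they would thus be $i4$ and $jk$ with $\{i,j,k\}=\{1,2,3\}$. Deleting $0i$ would leave capacity at most 3 in $\delta_G(\{i,4\})$, against a demand of 6. Hence $x(B)\ge3$ does not define a facet.

Nevertheless the hypotheses of [8, Theorem 31] hold. Writing $B_i$ for the restriction of $B$ to the edges at node $i$, they are as follows.

(a) *For $i=1,2,3$, the inequality $x(B_i)\ge1$ is valid for $\mathrm{MSUN}_\emptyset$ on $G-0i$; the inequality $x(B_4)\ge2$ is valid for $\mathrm{MSUN}_E$; and no band above $B$ has these properties.* We have $\ell_{04}=\ell_{34}=1$ and $\ell_e=0$ on the rest of $F$, which gives the first property. By Theorem 17 with $W=\{4\}$, the second holds for $B$ and fails for $B'$, the only band above $B$.

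(b) *Any two edges at node 4 are the only edges at that node in some vertex of* 2ECON *with $y(F)=3$.* Take the sets $S\cup\{04,i4,jk\}$ and $K_{ijk}=S\cup\{i4,j4,ik\}$, where $\{i,j,k\}=\{1,2,3\}$.

(c) *The inequality $y(F)\ge3$ defines a facet of* 2ECON. It is valid, as one sees by applying (5) to $x(B')\ge3$. Let $b^{\mathrm T}y$ be constant on its face. Comparing $K_{ijk}$ with the Hamiltonian cycle $K_{ijk}\setminus\{0i\}$ gives $b_{0i}=0$. Comparing it with $S\cup\{14,24,34\}$ gives $b_{ik}=b_{k4}$, so $b$ is constant on $F\setminus\{04\}$. The set $S\cup\{04,i4,jk\}$ shows that $b_{04}$ has the same value. Thus $b^{\mathrm T}y$ is a multiple of $y(F)$.

## 6. Conclusions

The partition theorem of Stoer and Dahl splits into two elementary statements. A 0/1 connectivity facet, lifted to a valid inequality on a band, is a facet as soon as the band cannot be raised (Proposition 7). For a partition with connected parts, the bonds decide whether it can be raised (Lemma 13).

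The first statement carries over unchanged to single edge failures. Theorem 17 is the counterpart of the second for cuts with connected, bridgeless sides. We have not given such an explicit test for lifted two-cover inequalities. Example 19 shows that it would have to involve more than the cuts used in their derivation.
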